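\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\vp}{\varepsilon}
\newcommand{\ii}{{\mathbf i}}
\newcommand{\kk}{{\mathbf k}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Av}{Av}

\begin{document}
\title{Bell inequalities with many players, random matrices and
asymptotic optimality of the Bri\"et--Vidick strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
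Let $\psi,\phi$ be independent uniformly distributed unit vectors in
$(\C^N)^{\otimes d}$. The coefficients of $\psi\phi^*$ in an orthogonal
product basis of unitaries form a tensor
$t\in\ell_1^{N^2}\otimes\cdots\otimes\ell_1^{N^2}$. This is the Bell
functional of Bri\"et and Vidick, in the form studied by Pisier. Its large
violation rests on the bound $\|t\|_{\min}\ge1$, obtained by letting the
players use the basis itself. We ask whether other unitaries, in any
dimension, can do better. For each fixed $d\ge50$ we prove that
$$1\le\|t\|_{\min}\le\|t\|_{\max}\le1+O(1/N)$$
with probability $1-O(1/N)$. We also prove rigidity. In a nearly optimal
tensor product strategy, the state and the action of the products
$X_i^*X_k$ of the players' unitaries are close in mean square to the obvious
ones, up to local isometries and a transposition common to all players.
Both results also hold when $\psi=\phi$ is complex and the bases contain
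the identity, and they have analogues for fixed $N$ and $d\to\infty$.
For $3\le d<50$ we obtain only $\|t\|_{\max}=O(1)$.
\end{abstract}

\section{Multipartite Bell inequality}

Bri\"et and Vidick \cite{BV} produce large Bell violations by expanding a
random operator $T$, essentially of rank one, in a basis of unitaries and
using the coefficients as a Bell functional $t$. In their argument, and in
Pisier's version of it \cite[Theorem 1.5 and Remark 1.7]{P}, the work goes
into the classical value $\|t\|_\vee$. The quantum value is bounded from
below by substituting the basis itself, which gives $\|t\|_{\min}\ge\|T\|$.
Is this an equality? We show that asymptotically it is, provided there are
at least $50$ players. We do not settle the tripartite case (see \S4).

The $d$ players have dimensions $2\le N\le N_1\le\cdots\le N_d\le KN$.
The reader may take $K=1$, since unequal dimensions serve only for
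Corollary \ref{cor}. For $A\subset[d]$ put
$\cH_A=\bigotimes_{j\in A}\C^{N_j}$ and $N_A=\dim\cH_A$, and let
$\cH=\cH_{[d]}$, $D=N_{[d]}$. Inner products are linear in the second
variable. An operator on some of the tensor factors is extended by the
identity on the others. The constants in $O(\cdot)$ depend only on $d$ and
$K$, and ``with high probability'' means with probability $1-O(1/N)$.

For each $j$ fix an orthogonal basis $(u^{(j)}_i)_{i\le N_j^2}$ of
$M_{N_j}$ made of unitaries, and put $u_\ii=\bigotimes_ju^{(j)}_{i_j}$.
Given unit vectors $\psi,\phi\in\cH$, write
$$T=\psi\phi^*=\sum\nolimits_\ii\hat T(\ii)\,u_\ii,\qquad
t=\sum\nolimits_\ii\hat T(\ii)\,e_\ii\in
\ell_1^{N_1^2}\otimes\cdots\otimes\ell_1^{N_d^2}.$$
We consider two random models. The first is that of \cite{P}, normalized.
\begin{itemize}
\item[(I)] $\psi$ and $\phi$ are independent and uniform on the real, or
on the complex, unit sphere.
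\item[(II)] $\psi=\phi$ is uniform on the complex unit sphere, and each
basis contains the identity.
\end{itemize}

A \emph{strategy} is a family of unitaries $X_i^{(j)}$ ($i\le N_j^2$) on a
Hilbert space $H$ such that those of different players commute. We put
$X_\ii=\prod_jX^{(j)}_{i_j}$ and
$$\cB=\sum\nolimits_\ii\hat T(\ii)X_\ii.$$
Then $\|t\|_{\max}$ is the supremum of $\|\cB\|$ over all strategies. The
norm $\|t\|_{\min}$ is the supremum over \emph{tensor product strategies},
where $H=\bigotimes H_j$ and player $j$ acts on $H_j$.

Multi-indices will also be taken over subsets $A\subset[d]$. Let
$\Phi_A:B(\cH_A)\to B(H)$ be the linear map taking $u_\ii$ to $X_\ii$.
Define $V_A:H\to\cH_A\otimes\cH_A\otimes H$ by
\begin{equation}\label{V}
V_A\xi=N_A^{-1/2}\sum_{x,y}e_x\otimes e_y\otimes\Phi_A(e_{xy})\xi
=N_A^{-1}\sum_\ii f_\ii\otimes X_\ii\xi.
\end{equation}
Here the vectors
$f_\ii=N_A^{-1/2}\sum_{x,y}\overline{u_\ii(x,y)}\,e_x\otimes e_y$ form an
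orthonormal basis, so $V_A$ is an isometry. With $V=V_{[d]}$, set
$$\Psi(Z)=V^*ZV\quad(Z\in B(\cH\otimes\cH)),\qquad
P=1-(1-\bar\psi\bar\psi^*)\otimes(1-\phi\phi^*).$$

\begin{thm}\label{main}
Fix $d\ge50$ and $K\ge1$, and let $\gamma=45K^8/d$. In either model, with
high probability, every strategy satisfies
\begin{equation}\label{opineq}
\cB^*\cB\le\Psi(P)+\gamma\,(1-\Psi(P))+O(1/N).
\end{equation}
In particular, if $\gamma\le1$, as is the case when $K=1$, then with high
probability
$$1\le\|t\|_{\min}\le\|t\|_{\max}\le1+O(1/N).$$
\end{thm}

\begin{rem}
The isometry $V$ is a product of local ones. The number
$\langle\xi,\Psi(P)\xi\rangle$ is the probability that, after $V$ is
applied to $\xi$, the second copy of $\cH$ is found in the state $\phi$ or
the first in the state $\bar\psi$. These two outcomes correspond to two
strategies of value $1$: $X_\ii=u_\ii$ with $\xi=\phi$, and its transpose
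$X_\ii=u_\ii^\tp$ with $\xi=\bar\psi$.
\end{rem}

\begin{rem}
Take $K=1$ in model (I). The general bound
$\|t\|_{\min}\le K_GN^{d-2}\|t\|_\vee$ of \cite{BV,P}, combined with the
estimate of $\|t\|_\vee$ in \cite[Remark 1.7]{P}, gives
$\|t\|_{\min}=O(N^{d/2-1}(\log N)^{d/2})$. Bringing this down to a constant
is not hard (\S4). The point of Theorem \ref{main} is that the constant is
$1$, and that \eqref{opineq} identifies the strategies attaining it. We know
of no earlier determination of this value.

Several ingredients are borrowed. Applying Cauchy--Schwarz and then
flattening in a balanced way is the usual method for certifying norms of
random tensors, see \cite{HSS}. Gaining a factor from many flattenings at
once is in the spirit of Kikuchi matrices \cite{WEM}. The map $V$ is a form
of the Gowers--Hatami isometry \cite{GH}, familiar in self-testing.
\end{rem}

\begin{rem}
For each $j$ choose a basis $h_0=1,h_1,h_2,\dots$ of $M_{N_j}$ which is
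self-adjoint and orthonormal for the normalized trace $\tau$. For a word
$w=(w_1,\dots,w_d)$ let $h_w=\bigotimes h_{w_j}$ and
$\supp w=\{j\mid w_j\ne0\}$. We write $w\subset A$ for $\supp w\subset A$,
and $ww'$ for the union of two words with disjoint supports.

The map $\Psi$ is unital and completely positive. If $Z$ involves only the
players in $A$, then $\Psi(Z)=V_A^*ZV_A$. Thus
$\Psi(f_\ii f_\kk^*)=N_A^{-2}X_\ii^*X_\kk$ for multi-indices over $A$.
It follows that
\begin{equation}\label{mult}
\Psi(ZZ')=\Psi(Z)\Psi(Z')
\quad\text{if $Z$ and $Z'$ involve disjoint sets of players.}
\end{equation}
It also follows that $\sum_Z\|\Psi(Z)\xi\|^2=\|\xi\|^2$ when $Z$ runs over
one, hence any, Hilbert--Schmidt orthonormal basis of
$B(\cH_A\otimes\cH_A)$. Therefore
\begin{equation}\label{pars}
\sum_{\alpha,\beta\subset A}\|\Psi(\bar h_\alpha\otimes h_\beta)\xi\|^2
=N_A^2\|\xi\|^2.
\end{equation}
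\end{rem}

\begin{rem}\label{facts}
Let $\rho^\phi_A$ be the partial trace of $\phi\phi^*$ over $A^c$, and put
$$\Pi_A^\phi=N_A\,\rho^\phi_{A^c}=\sum_{w\subset A}h_w\phi\phi^*h_w
\ \ge\ \phi\phi^*.$$
This operator has the same non-zero spectrum as $N_A\rho_A^\phi$. Put also
$z_\phi(w)=D^{1/2}\langle\phi,h_w\phi\rangle$ for $w\ne0$, and
$z_\phi(0)=0$. With $\pi_A=N_A^2/D$ we have
$$\Pi_A^\phi=\pi_A\Big(1+D^{-1/2}\sum_{w\subset A^c}z_\phi(w)h_w\Big),\qquad
\Pi_A^{\bar\psi}=\pi_A\Big(1+D^{-1/2}\sum_{w\subset A^c}z_\psi(w)\bar h_w\Big).$$
For any fixed $d\ge3$, the following estimates hold with high probability,
for $\phi$ and for $\psi$:
\begin{align}
\|N_A\rho_A^\phi-1\|&=O(N^{|A|-d/2})&&(|A|\le d/2),\label{wish}\\
\big\|[z_\phi(\alpha\alpha')]_{\alpha\subset A,\,\alpha'\subset A'}\big\|
&=O(N^{\max(|A|,|A'|)})&&(A\cap A'=\emptyset).\label{crude}
\end{align}
The first is standard: outside probability $2e^{-a}$, the singular values
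of an $a\times b$ Gaussian matrix with $a\le b$ are within $O(\sqrt a)$ of
$\sqrt b$ (see \cite[Chapter 6]{AS}). The second is proved in \S2.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
We assume \eqref{wish} and \eqref{crude}. Fix a strategy and a unit vector
$\xi\in H$. Put $\omega(Z)=\langle\xi,\Psi(Z)\xi\rangle$ and $p=\omega(P)$.

We first eliminate a set $S$ of players. Write
$\psi=\sum e_x\otimes\psi_x$ and $\phi=\sum e_y\otimes\phi_y$ in
$\cH_S\otimes\cH_{S^c}$. Then
$$\cB=\sum_{x,y}\Phi_S(e_{xy})\,\Phi_{S^c}(\psi_x\phi_y^*),\qquad
\sum_{x,y}\Phi_S(e_{xy})\Phi_S(e_{xy})^*=N_S^{-1}\sum_\ii X_\ii X_\ii^*=N_S.$$
By \eqref{V},
$\Phi_{S^c}(\psi_x\phi_y^*)=N_{S^c}^{1/2}(\bar\psi_x^*\otimes\phi_y^*\otimes1)V_{S^c}$.
Hence Cauchy--Schwarz gives
\begin{equation}\label{CS}
\|\cB\xi\|^2\le N_S\sum_{x,y}\|\Phi_{S^c}(\psi_x\phi_y^*)\xi\|^2
=\pi_S^{-1}\,\omega(\Pi_S^{\bar\psi}\otimes\Pi_S^\phi).
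\end{equation}
The expansions in Remark \ref{facts} yield
\begin{equation}\label{exp}
\pi_S^{-1}\,\omega(\Pi_S^{\bar\psi}\otimes\Pi_S^\phi)
=p_S-\pi_S+\sum_{\emptyset\ne A,B\subset S^c}\theta_S(A,B),
\end{equation}
where $p_S=\omega(\Pi_S^{\bar\psi}\otimes1+1\otimes\Pi_S^\phi)$ and
$$\theta_S(A,B)=N_{S^c}^{-2}\sum_{\supp v=A,\ \supp w=B}
z_\psi(v)z_\phi(w)\,\omega(\bar h_v\otimes h_w).$$

Take any partition $S^c=E\cup E'$, and split $v=\alpha\alpha'$ and
$w=\beta\beta'$ accordingly. By \eqref{mult},
$$\omega(\bar h_v\otimes h_w)=
\langle\Psi(\bar h_\alpha\otimes h_\beta)\xi,\,
\Psi(\bar h_{\alpha'}\otimes h_{\beta'})\xi\rangle.$$
The coefficients $z_\psi(\alpha\alpha')z_\phi(\beta\beta')$ form a submatrix
of a tensor product of two matrices as in \eqref{crude}. Applying
\eqref{pars} to $(A\cup B)\cap E$ and $(A\cup B)\cap E'$, we get
\begin{equation}\label{theta}
|\theta_S(A,B)|=O\big(N^{|A\cup B|+a+b-2|S^c|}\big),
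\end{equation}
where $a=\max(|A\cap E|,|A\cap E'|)$ and $b=\max(|B\cap E|,|B\cap E'|)$.

Let $k=\lfloor d/2\rfloor$ and $r=k-5$. When the sizes of $E$ and $E'$
differ by at most one, \eqref{theta} is $O(N)$. If $|J|\le r$, then
$\pi_J=O(N^{-10})$, and $p_J=O(1)$ by \eqref{wish}. So \eqref{exp} shows
that
\begin{equation}\label{excl}
\omega(\Pi_J^{\bar\psi}\otimes\Pi_J^\phi)=O(N^{-9})\qquad(|J|\le r).
\end{equation}
By \eqref{wish}, both factors are at most some $c=1+O(1/N)$. Expanding
$(c-\Pi_J^{\bar\psi})\otimes(c-\Pi_J^\phi)\ge0$, we deduce
\begin{equation}\label{pJ}
p_J\le1+O(1/N)\qquad(|J|\le r).
\end{equation}

We now average \eqref{CS} over a family of sets $S$. Let $R$ run over the
sets of $r$ odd players that contain $1$, and $R'$ over the sets of $r$ even
players that contain $2$. Let $q$ and $q'$ be the numbers of such sets, so
$q\ge q'=\binom{k-1}5$. Put $S=(R\cup R')^c$, which has $10$ or $11$
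elements. We denote by $\Av$ the average over $(R,R')$.

$\bullet$ \emph{The term $p_S$.} Consider the vectors $h_w\phi$ with
$|\supp w|\le11$. Cut their Gram matrix into blocks according to supports.
Each block lies inside the Gram matrix of $(h_w\phi)_{w\subset A}$ for some
$A$ with $|A|\le22$, and the latter is at distance
$\|N_A\rho_A^\phi-1\|=O(1/N)$ from the identity. Hence
$$\sum_{|\supp w|\le11}h_w\phi\phi^*h_w\le1+O(1/N).$$
A given player belongs to at most a fraction $6/k$ of the sets $S$, so
$$\Av\Pi_S^\phi\le\phi\phi^*+(6/k)(1-\phi\phi^*)+O(1/N).$$
By \eqref{excl},
$\omega(1\otimes\Pi_S^\phi)=\omega((1-\bar\psi\bar\psi^*)\otimes\Pi_S^\phi)+O(1/N)$.
Therefore
$$\Av\omega(1\otimes\Pi_S^\phi)\le
\omega((1-\bar\psi\bar\psi^*)\otimes\phi\phi^*)+(6/k)(1-p)+O(1/N).$$
Adding the symmetric inequality and using $12/k\le25/d$, we obtain
\begin{equation}\label{first}
\Av p_S\le p+(25/d)(1-p)+O(1/N).
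\end{equation}

$\bullet$ \emph{The terms $\theta_S$.} Here $|S^c|=2r$. If
$A\cup B\ne S^c$, then \eqref{theta} with $|E|=|E'|=r$ gives $O(1/N)$. The
same is true if $A$ or $B$ misses two points of $S^c$, because we may put
one of these points in $E$ and the other in $E'$.

Let $I_R$ be the set of pairs of words $\alpha,\beta\subset R$ such that,
on $R\setminus\{1,2\}$, each of them has at most one zero and they have no
common zero. Define $I_{R'}$ in the same way. These sets are pairwise
disjoint as $R$ and $R'$ vary. Put
$$y_R(\alpha,\beta)=N_R^{-1}\Psi(\bar h_\alpha\otimes h_\beta)\xi,\qquad
\|y_R\|^2=\sum_{(\alpha,\beta)\in I_R}\|y_R(\alpha,\beta)\|^2,$$
and likewise for $R'$. Membership in $I_R\times I_{R'}$ depends only on
supports, and every excluded pair $(A,B)$ was just shown to be negligible.
Thus $\sum_{A,B}\theta_S(A,B)=\Theta_{R,R'}+O(1/N)$, where
$$\Theta_{R,R'}=\sum_{I_R\times I_{R'}}
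\frac{z_\psi(\alpha\alpha')\,z_\phi(\beta\beta')}{N_RN_{R'}}\,
\langle y_R(\alpha,\beta),y_{R'}(\alpha',\beta')\rangle.$$

\noindent{\bf Claim.} With high probability, for every strategy and every
unit vector $\xi$,
$$|\Av\Theta_{R,R'}|\le(10K^8/d)\,\max_R\|y_R\|\,\max_{R'}\|y_{R'}\|.$$

The Claim is proved in \S2. Its constant does not tend to zero with $N$. To
reach the value $1$, we must show that $\|y_R\|$ is small when $p$ is close
to $1$.

$\bullet$ \emph{The size of $y_R$.} Let $F=\omega(1\otimes\phi\phi^*)$ and
$m=\sum_{\beta\subset R}\|y_R(0,\beta)\|^2$. Write
$\phi\phi^*=\sum_{\beta\subset R}h_\beta l_\beta$, with $l_\beta$
self-adjoint on $\cH_{R^c}$. Squaring and taking the partial trace over $R$
gives $\sum l_\beta^2=N_R^{-2}\Pi_R^\phi$. By \eqref{mult} and the Schwarz
inequality for $\Psi$,
$$F=\sum_\beta\langle\Psi(1\otimes h_\beta)\xi,\Psi(1\otimes l_\beta)\xi\rangle
\le m^{1/2}\,\omega(1\otimes\Pi_R^\phi)^{1/2}.$$
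Hence $m\ge2F-\omega(1\otimes\Pi_R^\phi)$. In the same way,
$F'=\omega(\bar\psi\bar\psi^*\otimes1)$ and
$m'=\sum_{\alpha\subset R}\|y_R(\alpha,0)\|^2$ satisfy
$m'\ge2F'-\omega(\Pi_R^{\bar\psi}\otimes1)$. Now $F+F'\ge p$, and all pairs
in $I_R$ have $\alpha\ne0$ and $\beta\ne0$. So \eqref{pars} and \eqref{pJ}
give
$$\|y_R\|^2\le1-m-m'+N_R^{-2}\le1-2p+p_R+N_R^{-2}\le2(1-p)+O(1/N).$$
The same bound holds for $R'$.

Combining this with \eqref{CS}, \eqref{exp}, \eqref{first} and the Claim,
we find
$$\|\cB\xi\|^2\le p+\frac{25+20K^8}{d}\,(1-p)+O(1/N),$$
which implies \eqref{opineq}. The last assertion follows since
$0\le\Psi(P)\le1$.
\end{proof}

\section{Two random matrix estimates}

This section proves \eqref{crude} and the Claim. A logarithmic loss in the
Claim would be fatal. We avoid it by using the following theorem of Haagerup
and Thorbj{\o}rnsen \cite[Theorem 3.3]{HT}. Let $a_x$ be finitely many
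rectangular matrices with $\|\sum a_x^*a_x\|\le c$ and
$\|\sum a_xa_x^*\|\le1$, where $c\ge1$. Let $G_x$ be independent $n\times n$
matrices with i.i.d.\ standard complex Gaussian entries, and let
$Y=n^{-1/2}\sum a_x\otimes G_x$. Then
\begin{equation}\label{HT}
\E\exp(sY^*Y)\le\exp\big((1+\sqrt c)^2s+(1+c)^2s^2/n\big)
\qquad(0\le s\le n/(2c)).
\end{equation}

We iterate it in the manner of \cite{HP}; compare \cite[Theorem 3.1]{P}.
Let $a=(a_{x_1\dots x_l})$ be an array of matrices. For $E\subset[l]$, the
\emph{flattening} $a_E$ is the matrix obtained by adjoining the indices
$x_i$, $i\in E$, to the row index and the other $x_i$ to the column index.
We write $\|Y\|_{(\nu)}=(\E\|Y\|^\nu)^{1/\nu}$ with $\nu=(\log N)^2$. By
Markov's inequality, $\|Y\|\le1.01\|Y\|_{(\nu)}$ with high probability.

\begin{lem}\label{iter}
Let $l\le4$. Let the $G_x^i$ be independent standard complex Gaussian
matrices of a common size, with both sides at most $n$, where $n\ge N$.
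Suppose that $n$, the size of the coefficients and the number of indices
are all $N^{O(1)}$. Then, as $N\to\infty$,
$$\Big\|\sum a_{x_1\dots x_l}\otimes G^1_{x_1}\otimes\cdots\otimes
G^l_{x_l}\Big\|_{(\nu)}\le(1+o(1))\,n^{l/2}\sum_{E\subset[l]}\|a_E\|.$$
\end{lem}

\begin{proof}
A rectangular Gaussian matrix is a corner of a square one, so we may assume
that the size is $n\times n$. Let $l=1$. After scaling, and taking adjoints
if necessary, the two flattenings have norms $\sqrt c\ge1$ and $1$ as in
\eqref{HT}. Take the trace in \eqref{HT} with $s=\sqrt n/c$. This shows that,
for every $v>0$,
$$\|Y\|^2\le(1+\sqrt c)^2+c\,(O(\log N)+v)/\sqrt n$$
outside probability $e^{-v}$. Hence
$\|Y\|_{(\nu)}\le(1+o(1))(1+\sqrt c)$.

For $l>1$, apply this to the last Gaussian family, conditionally on the
others. The resulting row and column are sums of the same form with $l-1$
families, and we conclude by induction.
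\end{proof}

\begin{rem}\label{dec}
We decouple as in \cite[Remark 1.3]{P}. Write $\phi=g/\|g\|$ with $g$
standard Gaussian, and put
$$\tilde z(w)=D^{-1/2}\big(\langle g,h_wg\rangle-\tr h_w\big).$$
For $w\ne0$ we have $z_\phi(w)=(D/\|g\|^2)\tilde z(w)$, and the factor
$D/\|g\|^2$ is $1+o(1)$ with high probability. Let $g_1,\dots,g_4$ be
independent standard complex Gaussian vectors, and set
$$\zeta(w)=D^{-1/2}\langle g_1,h_wg_2\rangle,\qquad
\zeta'(w)=D^{-1/2}\langle g_3,h_wg_4\rangle.$$
In the complex case we realize $g$ as $(g_1+g_2)/\sqrt2$, and then
$\tilde z=2\,\E(\zeta\mid g)$. In the real case we realize $g$ as
$\operatorname{Re}(g_1+g_2)$, and then $\tilde z=4\,\E(\zeta\mid g)$.

Let $A,A',L$ be a partition of $[d]$. Write $g_i=\sum_xe_x\otimes G_x^i$,
where $(e_x)$ is the basis of $\cH_L$ and $G_x^i$ is viewed as an
$N_A\times N_{A'}$ matrix. For $w\subset L$,
\begin{equation}\label{realign}
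[\zeta(w\alpha\alpha')]_{\alpha\subset A,\,\alpha'\subset A'}
=U\Big(N_L^{-1/2}\sum_{x,y}h_w(x,y)\,\bar G_x^1\otimes G_y^2\Big)U'.
\end{equation}
Here $U$ is the unitary whose rows are the arrays $N_A^{-1/2}h_\alpha$, and
$U'$ is the unitary whose columns are the arrays $N_{A'}^{-1/2}h_{\alpha'}$.
\end{rem}

\begin{proof}[Proof of \eqref{crude}]
We may assume $A\cup A'\ne\emptyset$. Take $w=0$ in \eqref{realign}. All
four flattenings of $(N_L^{-1/2}\delta_{xy})$ have norm at most $1$. So
Lemma \ref{iter} and Jensen's inequality give
$\|[\tilde z(\alpha\alpha')]\|_{(\nu)}=O(\max(N_A,N_{A'}))$. Replacing one
entry by $0$ at most doubles the norm.
\end{proof}

\begin{proof}[Proof of the Claim]
For a function $f$ of two words, let $M[f]$ be the matrix with rows indexed
by $\bigcup I_R$, columns indexed by $\bigcup I_{R'}$, and entries
$$M[f]\big((\alpha,\beta),(\alpha',\beta')\big)
=\frac{f(\alpha\alpha',\beta\beta')}{\sqrt{qq'}\,N_RN_{R'}}.$$
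With $y=(q^{-1/2}y_R)_R$ and $y'=(q'^{-1/2}y_{R'})_{R'}$, we have
$$\Av\Theta_{R,R'}=\langle y,M[z_\psi\otimes z_\phi]\,y'\rangle.$$
We first show that
\begin{equation}\label{Mdec}
\|M[\zeta\otimes\zeta']\|_{(\nu)}\le\Sigma+o(1),\qquad
\Sigma=K^8\Big(\frac2{\sqrt{q'}}+\frac{14}{q'}\Big).
\end{equation}

The sets $I_R$ and $I_{R'}$ put no constraint on the letters of players $1$
and $2$. We can therefore use \eqref{realign} with $A=\{1\}$, $A'=\{2\}$ and
$L=\{3,\dots,d\}$. Up to unitary factors, $M[\zeta\otimes\zeta']$ equals
$$\frac1{N_1N_2}\sum a_{x_1x_2x_3x_4}\otimes\bar G^1_{x_1}\otimes G^2_{x_2}
\otimes\bar G^3_{x_3}\otimes G^4_{x_4},$$
where
$$a_{x_1x_2x_3x_4}\big((\alpha,\beta),(\alpha',\beta')\big)
=\frac{h_{\alpha\alpha'}(x_1,x_2)\,h_{\beta\beta'}(x_3,x_4)}
{N_L\sqrt{qq'}\;n_Rn_{R'}}.$$
In this formula and in the three cases below, words are restricted to $L$,
and $n_R=N_R/N_1$, $n_{R'}=N_{R'}/N_2$.

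The numbers $N_j/N$ are non-decreasing and lie in $[1,K]$. By telescoping,
their products over the odd and over the even players of $L$ agree up to a
factor $K$. It follows that $K^{-7}\le n_R/n_{R'}\le K^7$. We now bound the
sixteen flattenings, using that the arrays $N_L^{-1/2}h_w$ are orthonormal.

$\bullet$ If $E=\{1,2,3,4\}$, the columns of $a_E$ are orthogonal. Each $R$
contributes at most $n_R^4$ pairs $(\alpha,\beta)$. So a column has squared
norm at most $\sum_Rn_R^2/(qq'n_{R'}^2)\le K^{14}/q'$. The case
$E=\emptyset$ is symmetric. In both cases $\|a_E\|\le K^7/\sqrt{q'}$.

$\bullet$ If $E=\{1,2\}$, unitary changes of basis replace $(x_1,x_2)$ by a
word $v$ and $(x_3,x_4)$ by a word $w$. The entry in row $(\alpha,\beta,v)$
and column $(\alpha',\beta',w)$ then vanishes unless $v=\alpha\alpha'$ and
$w=\beta\beta'$. For a non-zero entry, both the row and the column thus
determine $(\alpha',\beta)$, so the matrix is block diagonal. The block
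$(\alpha',\beta)$ has rows $\alpha$, columns $\beta'$ and entries
$(\sqrt{qq'}\,n_Rn_{R'})^{-1}$.

Since $\beta$ has at most one zero on $R\setminus\{1\}$, it is compatible
with at most $7$ sets $R$. Each of them allows at most $n_R^2$ words
$\alpha$. The same count applies to the columns. Hence each block has
Hilbert--Schmidt norm at most $7/\sqrt{qq'}$, and $\|a_E\|\le7/q'$. The case
$E=\{3,4\}$ is symmetric.

$\bullet$ Every other $E$ separates $x_1$ from $x_2$, or $x_3$ from $x_4$.
Fix $(R,R')$, and consider the array $N_L^{-1/2}h_{\alpha\alpha'}(x,y)$ with
rows $\alpha\subset R\cap L$ and columns $\alpha'\subset R'\cap L$. Its
flattenings that keep $x$ and $y$ together have norms $n_R$ and $n_{R'}$.
Those that separate $x$ and $y$ have norm $n_Rn_{R'}N_L^{-1/2}$. Indeed,
they are $N_L^{-1/2}$ times the tensor product of the column $(h_\alpha)$,
the row $(h_{\alpha'})$ and an identity, possibly with each $h$ transposed.

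The block $(R,R')$ of $a_E$ is a submatrix of a tensor product of two such
flattenings, at least one of them separating, divided by
$\sqrt{qq'}\,n_Rn_{R'}$. So its norm is at most
$\max(n_R,n_{R'})N_L^{-1/2}=O(N^{-5})$. There are $O(1)$ blocks.

Since $N_2^2/(N_1N_2)\le K$, Lemma \ref{iter} now gives \eqref{Mdec}. We
note that
\begin{equation}\label{num}
18\,\Sigma\le10K^8/d.
\end{equation}
Indeed, for $k=25$ we have $q'=42504$, so $18\Sigma/K^8<0.181<10/51$.
Moreover $d\le2k+1$, and $(2k+1)\Sigma$ decreases with $k$.

\emph{Model} (I). By Remark \ref{dec}, $M[z_\psi\otimes z_\phi]$ is a
conditional expectation of $M[\zeta\otimes\zeta']$ multiplied by a scalar,
which is at most $16+o(1)$ with high probability. By \eqref{Mdec} and Jensen's
inequality, its norm is at most $18\Sigma$ with high probability. The Claim
follows from \eqref{num}.

\emph{Model} (II). Realize $g$ as $(g_1+g_2+g_3+g_4)/2$. Given $g$, the
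vectors $g_i$ have mean $g/2$ and covariances $\delta_{ii'}-1/4$. For
$v,w\ne0$, Wick's formula gives
$$16\,\E\big(\zeta(v)\zeta'(w)\mid g\big)=\tilde z(v)\tilde z(w)
-D^{-1}\langle g,(h_vh_w+h_wh_v)g\rangle+\delta_{vw}.$$
Expanding the products in the basis $(h_s)$, we obtain
$$\tilde z(v)\tilde z(w)=16\,\E\big(\zeta(v)\zeta'(w)\mid g\big)
+D^{-1/2}\sum_s\tau\big(h_s(h_vh_w+h_wh_v)\big)\tilde z(s)+\delta_{vw}.$$
We apply $M[\,\cdot\,]$ to the three terms. As before, the first has norm at
most $17\Sigma$ with high probability.

For the second, let $\mu_R$ be the matrix $[\tau(h_sh_\alpha h_\beta)]$ with
rows $(\alpha,\beta)$ and columns $s$, all supported in $R$. It has norm
$N_R$, because
$\sum_{\alpha,\beta}|\tau(xh_\alpha h_\beta)|^2=N_R^2\,\tau(x^*x)$ for
$x\in B(\cH_R)$. The contribution of $h_vh_w$ to the block $(R,R')$ is a
submatrix of
$$\big(\sqrt{qq'D}\,N_RN_{R'}\big)^{-1}\,
\mu_R\,[\tilde z(ss')]_{s\subset R,\,s'\subset R'}\,\mu_{R'}^\tp.$$
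By the proof of \eqref{crude}, this has norm $O(N^{r-d/2})=O(N^{-5})$ with
high probability. The contribution of $h_wh_v$ is bounded in the same way.

The third term need not have small norm, but it vanishes on our vectors.
Indeed, $\langle y,M[\delta]y'\rangle$ involves $y$ only through the sums
$\sum_{(\alpha,\alpha)\in I_R}y_R(\alpha,\alpha)$. The condition
$(\alpha,\alpha)\in I_R$ says that $\alpha$ has no zero on
$R\setminus\{1\}$. So by \eqref{mult} the sum factors over the players, and
each $j\in R\setminus\{1\}$ contributes the factor
$$\sum_{a\ne0}\Psi(\bar h_a\otimes h_a)=\Phi_{\{j\}}(1)^*\Phi_{\{j\}}(1)-1=0.$$
The first equality follows from \eqref{V} and
$\sum_a\bar h_a\otimes h_a=N_j\sum_{x,y}e_{xy}\otimes e_{xy}$. The second
holds because the identity belongs to the basis, so that $\Phi_{\{j\}}(1)$
is unitary. The Claim again follows from \eqref{num}.
\end{proof}

\section{Rigidity}

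Multiplying all the unitaries of one player on the left by the same local
unitary does not change $\|\cB\xi\|$. So only the products $X_i^*X_k$ can be
determined. In a Bell experiment one sets $X_i=1$ when $u_i=1$, and these
products then include the observables themselves. Transposition is also
undetectable \cite{MM}. We show that there is no other freedom.

\begin{thm}\label{rigid}
In the situation of Theorem \ref{main}, assume $\gamma\le9/10$, as is the
case when $K=1$. With high probability the following holds. For every tensor
product strategy there are isometries
$$U_j:H_j\to\C^{N_j}\otimes\C^2\otimes H_j',\qquad U=\bigotimes U_j,$$
with this property. If $\xi$ is a unit vector and $\|\cB\xi\|\ge1-\vp$ with
$0\le\vp\le1$, there are vectors
$\chi_\pm\in e_\pm^{\otimes d}\otimes\bigotimes H_j'$ such that, for every
$A\subset[d]$,
\begin{equation}\label{rig}
\E_{\ii,\kk}\big\|UX_\ii^*X_\kk\xi-u_\ii^*u_\kk\phi\otimes\chi_+
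-\bar u_\ii u_\kk^\tp\bar\psi\otimes\chi_-\big\|^2\le C_0\vp+O(1/N).
\end{equation}
Here $(e_+,e_-)$ is the basis of $\C^2$, the multi-indices $\ii,\kk$ over
$A$ are independent and uniform, and $C_0$ is an absolute constant.
\end{thm}

For $A=\emptyset$, this says that $U\xi$ is close to
$\phi\otimes\chi_++\bar\psi\otimes\chi_-$.

\begin{proof}
Since $3r\ge d$, we can partition $[d]$ into three sets $J$ with
$|J|\le r$. By \eqref{opineq}, \eqref{wish} and \eqref{excl}, there is
$\delta=20\vp+O(1/N)$ such that, for $N$ large and each of these sets,
\begin{equation}\label{hyp}
1-\omega(P)\le\delta,\qquad
\omega(\Pi_J^{\bar\psi}\otimes\Pi_J^\phi)\le\delta^2,\qquad
\tfrac12\le N_J\rho_J^\phi,\ N_J\rho_J^\psi\le2.
\end{equation}
We use nothing else. The vectors $\chi_\pm$ will have norm at most $1$, so
we may assume $\delta\le1$. We write $\approx$ when the mean square distance
is at most an absolute constant times $\delta$. Maps $W:\cH\to H$ are
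measured in the norm $\|W\|_\tau=(D^{-1}\tr W^*W)^{1/2}$.

Define $W$ and $W'$, both of norm $\|\cdot\|_\tau$ at most $1$, by
\begin{align*}
(1\otimes\phi\phi^*)V\xi&=D^{-1/2}\sum\nolimits_xe_x\otimes\phi\otimes We_x,\\
(\bar\psi\bar\psi^*\otimes1)V\xi&=D^{-1/2}\sum\nolimits_y\bar\psi\otimes e_y\otimes W'e_y.
\end{align*}
By \eqref{hyp}, the sum of these two vectors is $\approx V\xi$. Taking
coordinates in the basis $(f_\ii)$ gives, for $\ii$ uniform over all players,
\begin{equation}\label{one}
X_\ii\xi\approx Wu_\ii\phi+W'u_\ii^\tp\bar\psi.
\end{equation}

We next separate the two terms. Fix one of the sets $J$, and write
$\ii=(i,l)$ with $i$ over $J$ and $l$ over $J^c$. Let $\Delta_i$ be
$X_i^*Wu_i$ minus its mean over $i$. Let $\Delta_i'$ be $X_i^*W'u_i^\tp$
minus its mean. Multiply \eqref{one} by $X_i^*$. The left side no longer
depends on $i$, so subtracting the mean over $i$ gives
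\begin{equation}\label{two}
\Delta_iu_l\phi+\Delta_i'u_l^\tp\bar\psi\approx0.
\end{equation}
As $l$ varies, the second moment matrices of $u_l\phi$ and of
$u_l^\tp\bar\psi$ lie between $1/(2D)$ and $2/D$, by \eqref{hyp}.
Decomposing $\psi$ and $\phi$ in $\cH_J\otimes\cH_{J^c}$, we also find
$$\E_l\,(u_l\phi)(u_l^\tp\bar\psi)^*
=N_{J^c}^{-1}\sum_{x,y}e_{yx}\otimes\psi_x\phi_y^\tp.$$
The range of this matrix lies in the range of $\Pi_J^\psi$. Let $Q$ be the
projection onto the latter. In the cross term of the mean square of
\eqref{two}, we may therefore replace $\Delta_i$ by $\Delta_iQ$. Now $Q$
commutes with $u_i$, and $Q\le2\Pi_J^\psi$. Hence
$$\|\Delta_iQ\|_\tau^2\le4\|WQ\|_\tau^2
=4\,\omega(\bar Q\otimes\phi\phi^*)\le8\delta^2.$$
Since $\|\Delta_i'\|_\tau\le2$, the cross term is at most an absolute
constant times $\delta$. We conclude that $\Delta_i\approx0$ and
$\Delta_i'\approx0$.

For multi-indices $b,c$ over $J$ we have
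$\|X_cX_b^*W-Wu_cu_b^*\|_\tau=\|\Delta_b-\Delta_c\|_\tau$, and similarly for
$W'$. Apply this to the three sets $J$ in turn. By unitary invariance of
$\|\cdot\|_\tau$,
\begin{equation}\label{inter}
X_\bc X_\bb^*W\approx Wu_\bc u_\bb^*,\qquad
X_\bc X_\bb^*W'\approx W'u_\bc^\tp\bar u_\bb.
\end{equation}
This holds whenever each of $\bb$ and $\bc$ is uniform over all players,
whatever their joint law.

We now construct $U_j$. Let $\Omega_j$ be the set of triples $(a,b,c)$ of
indices of player $j$ with $b\ne c$, with the uniform probability. Consider
the functions
$$f^+_{xy}=N_j^{1/2}(u_cu_b^*u_a)_{xy},\qquad
f^-_{xy}=N_j^{1/2}(u_c^\tp\bar u_bu_a^\tp)_{xy}.$$
Averaging over $a$ shows that each of the two families is orthonormal, and
that
$$\E_a\,\overline{f^+_{xy}}\,f^-_{x'y'}
=\overline{(u_cu_b^*)_{xy'}}\,(u_c^\tp\bar u_b)_{x'y}.$$
The sum of the right side over all $(b,c)$ is
$N_j^2\delta_{xy'}\delta_{x'y}$, and so is its sum over $b=c$. Thus the two
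families are orthogonal to each other in $L_2(\Omega_j)$.

We can therefore embed $L_2(\Omega_j)$ isometrically in
$\C^{N_j}\otimes\C^2\otimes\ell_2$ so that $f^\pm_{xy}$ goes to
$e_y\otimes e_\pm\otimes e_x$. Put $H_j'=\ell_2\otimes H_j$. Let $U_j\eta$ be
the image of the function $(a,b,c)\mapsto X_cX_b^*X_a\eta$. For $v\in\cH$,
the functions $Wu_\bc u_\bb^*u_\ba v$ and
$W'u_\bc^\tp\bar u_\bb u_\ba^\tp v$ on $\prod\Omega_j$ go to
$v\otimes\chi_+$ and $v\otimes\chi_-$, where
$$\chi_+=e_+^{\otimes d}\otimes D^{-1/2}\sum_xe_x\otimes We_x,\qquad
\chi_-=e_-^{\otimes d}\otimes D^{-1/2}\sum_xe_x\otimes W'e_x.$$

Finally, extend $\ii$ and $\kk$ outside $A$ by the coordinates of $\ba$.
This changes neither $X_\ii^*X_\kk$ nor the corresponding products of $u$'s.
The extended $\kk$ is uniform. It is independent of
$X_\bc X_\bb^*X_\ba X_\ii^*$ and of the corresponding products of $u$'s,
since these do not involve $\ba$ outside $A$. Moreover $u_\kk\phi$ and
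$u_\kk^\tp\bar\psi$ have second moment matrix $1/D$. So \eqref{one} and two
applications of \eqref{inter} give
$$X_\bc X_\bb^*X_\ba X_\ii^*X_\kk\xi\approx
Wu_\bc u_\bb^*u_\ba\,u_\ii^*u_\kk\phi
+W'u_\bc^\tp\bar u_\bb u_\ba^\tp\,\bar u_\ii u_\kk^\tp\bar\psi.$$
This is \eqref{rig}.
\end{proof}

\begin{cor}\label{cor}
Fix an integer $K\ge2$, and consider $n$ players of dimension $K$ in model
{\rm(I)} or {\rm(II)}. There are $c,C>0$, depending only on $K$, such that
with probability at least $1-Ce^{-cn}$ we have
$$1\le\|t\|_{\min}\le\|t\|_{\max}\le1+Ce^{-cn},$$
and the conclusion of Theorem \ref{rigid} holds for the $n$ players, with
$C_0\vp+Ce^{-cn}$ on the right of \eqref{rig}. Moreover, for each $\eta>0$,
with probability tending to $1$ as $n\to\infty$, all strategies satisfy
$\cB^*\cB\le\Psi(P)+\eta$.
\end{cor}

\begin{proof}
Group the players into $d=50K^8$ teams whose sizes differ by at most one.
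The teams have dimension $N$ or $KN$, where $N=K^{\lfloor n/d\rfloor}$. A
strategy for the players is a strategy for the teams, with the same $\cB$,
$V$ and $P$. Theorem \ref{main} applies with $\gamma=9/10$ and gives the
first assertion. We also get \eqref{hyp}, for three unions of teams. The
proof of Theorem \ref{rigid} used only \eqref{hyp}, so it can be run with
the original players. For the last assertion, take instead a number
$d\ge50$ of teams with $45K^8/d\le\eta/2$.
\end{proof}

\begin{rem}
For qubits with the Pauli basis in model (II), we have
$\cB=2^{-n}\sum_\ii\langle\phi,u_\ii\phi\rangle X_\ii$. This is the formula
behind direct fidelity estimation \cite{FL}, with the three Pauli
measurements of each player replaced by unknown ones. Corollary \ref{cor}
says that for most $\phi$ it still certifies the state and the measurements,
with constants independent of $n$, up to an exponentially small error. We
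make no claim about the number of runs needed to estimate $\cB$.

For comparison, exact self-tests of all pure entangled states, by
correlations designed for the purpose, are given in \cite{BCAAS} for qubits
and in \cite{HB} in general. Generic multiqubit states are self-tested
robustly in \cite{LHDZM} with the help of auxiliary Bell pairs. Robustness
independent of the number of players is obtained for GHZ states in
\cite{CZSZ}.
\end{rem}

\section{Upper bounds with fewer players}

For any fixed $d\ge3$, choose $S$ with $|S|\in\{1,2\}$ and $|S^c|$ even.
Then $p_S=O(1)$ by \eqref{wish}, and $\theta_S(A,B)=O(1)$ by \eqref{theta}
with $|E|=|E'|$. So \eqref{CS} and \eqref{exp} give, in either model and
with high probability,
$$1\le\|t\|_{\min}\le\|t\|_{\max}=O(1).$$
Thus the Bri\"et--Vidick strategy has the right order of magnitude already
for three players.

We have not tried to optimize the number $50$. However, the gain in the
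Claim comes from having many choices of $(R,R')$, and three players offer
very few. We leave two questions open.

-- Does $\|t\|_{\min}$ tend to $1$ in probability when $d=3$ and $K=1$?

-- If so, does the same hold for $\|t\|_{\max}$?

\begin{thebibliography}{99}

\bibitem{AS} G. Aubrun and S. Szarek, \emph{Alice and Bob meet Banach},
Amer. Math. Soc., 2017.

\bibitem{BCAAS} M. Balanz\'o-Juand\'o, A. Coladangelo, R. Augusiak,
A. Ac\'{\i}n and I. \v Supi\'c, All pure multipartite entangled states of
qubits can be self-tested up to complex conjugation, arXiv:2412.13266.

\bibitem{BV} J. Bri\"et and T. Vidick, Explicit lower and upper bounds on
the entangled value of multiplayer XOR games, \emph{Comm. Math. Phys.}
321 (2013), 181--207.

\bibitem{CZSZ} S. Cao, X. Zhang, F. Shi and Q. Zhao, Size-independent
robustness in multipartite Bell self-testing, arXiv:2608.30851.

\bibitem{FL} S. Flammia and Y.-K. Liu, Direct fidelity estimation from few
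Pauli measurements, \emph{Phys. Rev. Lett.} 106 (2011), 230501.

\bibitem{GH} W. T. Gowers and O. Hatami, Inverse and stability theorems for
approximate representations of finite groups, \emph{Sb. Math.} 208 (2017),
1784--1817.

\bibitem{HP} U. Haagerup and G. Pisier, Bounded linear operators between
$C^*$-algebras, \emph{Duke Math. J.} 71 (1993), 889--925.

\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, Random matrices and
$K$-theory for exact $C^*$-algebras, \emph{Doc. Math.} 4 (1999), 341--450.

\bibitem{HB} Y. Han and X. Bu, Self-testing all pure entangled states in a
standard Bell experiment, arXiv:2612.30464.

\bibitem{HSS} S. Hopkins, J. Shi and D. Steurer, Tensor principal component
analysis via sum-of-squares proofs, \emph{Proc. COLT} 2015.

\bibitem{LHDZM} J. Liu, E. X. Huber, Z. Du, X. Zhang and X. Ma, Scalable
self-testing of generic multipartite quantum states, arXiv:2605.15106.

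\bibitem{MM} M. McKague and M. Mosca, Generalized self-testing and the
security of the 6-state protocol, \emph{Proc. TQC} 2010.

\bibitem{P} G. Pisier, Tripartite Bell inequality, random matrices and
trilinear forms, arXiv:1203.2509.

\bibitem{WEM} A. Wein, A. El Alaoui and C. Moore, The Kikuchi hierarchy and
tensor PCA, \emph{Proc. FOCS} 2019.

\end{thebibliography}
\end{document}
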